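\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cg}{\mathfrak C_{\mathrm{game}}}
\newcommand{\Cc}{\mathfrak C_{\mathrm{ctrl}}}
\DeclareMathOperator{\KL}{KL}
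\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Global Learning for Entropy-Regularized Mean-Field MDPs and Games: Dimension-Free Complexity and Sharp Discount Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo planning solves entropy-regularized Markov decision processes (MDPs) at a cost that does not depend on the state or action space. We determine how far this extends to mean-field control and mean-field games on Polish spaces, with a generative model and \emph{without contraction, monotonicity or convexity assumptions}.

We show that a best-response iteration run on geometrically growing samples ends near any prescribed equilibrium, stable or not, with a probability bounded below independently of the spaces. Restarting it finds an $\eps$-equilibrium and, for pairwise interactions, a globally $\eps$-optimal control. The cost is polynomial in $1/\eps$ for every fixed horizon and every regularization parameter.

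For discount factor $\gamma$, when a transition involves a randomly met partner with probability $\theta$, we find two sharp thresholds. Games have quasi-polynomial complexity if $(1+\theta)\gamma^2<1$, and pairwise control problems if $(1+\theta)\gamma<1$. Above these thresholds every algorithm needs $\exp(\eps^{-\Omega(1)})$ queries, however strong the regularization. For games we identify the power of $1/\eps$ in this exponent. For control with $\theta>0$ and weak regularization we show that the quasi-polynomial bound is optimal.
\end{abstract}

\section{Introduction}

Given a simulator of an MDP, the optimal action at one state can be approximated without visiting the rest of the state space \cite{KMN}. Meunier, Reisinger and Zhang \cite{MRZ} showed that entropy regularization removes the dependence on the action space as well. Under a smallness condition on the discount factor, their multilevel estimator has polynomial sample complexity on arbitrary Polish spaces. They propose mean-field MDPs as a setting to which such estimators might be extended.

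In a mean-field MDP, the costs and transitions of an agent depend on the distribution of a large population. One seeks either an equilibrium (the \emph{game}) or the policy with the least average cost (the \emph{control problem}). The tool behind single-agent planning, contraction of the Bellman operator, is no longer enough. The best-response map can have many fixed points, they can be unstable, and the control objective is nonconvex. Convergence results usually exclude these features by assumption, or else search a space of distributions at a cost exponential in the number of states.

This paper keeps these features and asks what a global solution costs on arbitrary Polish spaces.

\subsection{Outline of Main Results}

We describe the results informally here. Section \ref{sec:main} has the precise statements.

\paragraph{Entropy-Regularized Mean-Field MDPs.}
Let $z=(s,a)$ be the state and action of an agent, and let $\nu$ be the law of $z$ in the population. The agent pays $c(z,\nu)$, plus $\tau$ times the relative entropy of its policy with respect to a reference measure $\mu$. It then moves according to
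\begin{equation}\label{eq:P}
P(\cdot|z,\nu)=(1-\theta)P_0(\cdot|z,\nu)+\theta\int P_1(\cdot|z,y)\,\nu(\dd y).
\end{equation}
The two terms are the two classical kinds of interaction. In $c$ and $P_0$ the population acts through averages $\int\phi(z,y)\nu(\dd y)$, as in McKean--Vlasov dynamics. In $P_1$ the agent meets one random partner, as in kinetic theory, epidemics and models of knowledge diffusion \cite{LM}. We assume no regularity in $z$ or $y$.

\paragraph{A Sampled Response Iteration.}
Our algorithm is simple. It computes the soft best response to an empirical population, draws a larger population from that response, and repeats. A typical run need not converge. The first main result is that an untypical run does, and that such runs are frequent enough.
\begin{itemize}
\item Every equilibrium is reached with a probability that is bounded below independently of the spaces (Theorem \ref{thm:hit}). For a fixed horizon and accuracy $\eps$, this probability is $\eps^{O(1)}$. With a modified response, the same holds for a global minimizer of a pairwise control problem.
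\item Restarting therefore solves both problems at polynomial cost, for every fixed horizon and every $\tau>0$ (Theorem \ref{thm:upper}).
\end{itemize}
The reason is a balance of two rates. Suppose that the current population happens to consist of $\ell$ independent draws from the equilibrium. Its Q-function has error $O(\ell^{-1/2})$, so by regularization its response has relative entropy $O(1/\ell)$ from the equilibrium policy. The next $O(\ell)$ draws then differ from equilibrium draws by a total relative entropy of $O(1)$. Only $O(\log(1/\eps))$ rounds are needed.

\paragraph{Sharp Discount Thresholds.}
Through meetings, an agent at time $t$ carries information about $(1+\theta)^t$ initial agents on average. This growth competes with the discount, and the outcome is decided by
\begin{equation}\label{eq:alpha}
\alpha\coloneqq\frac{\log(1+\theta)}{\log(1/\gamma)}.
\end{equation}
\begin{itemize}
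\item The complexity changes from quasi-polynomial to exponential in a power of $1/\eps$ at $\alpha=2$ for games and at $\alpha=1$ for control (Theorems \ref{thm:upper} and \ref{thm:lower}). Neither threshold depends on $\tau$. For $\theta=1$ they are $\gamma=1/\sqrt2$ and $\gamma=1/2$. For $\theta=0$ every $\gamma<1$ is below both.
\item The polynomial complexity of \cite{MRZ} does not extend to discounted mean-field control in general. It fails for arbitrarily small $\gamma$ if $\theta>0$ and $\tau<1/2$, and for arbitrarily large $\tau$ if $\alpha>1$.
\end{itemize}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem}&\textbf{Upper bound on $\log\mathfrak C$}&\textbf{Lower bound on $\log\mathfrak C$}\\ \hline
Game or control, fixed horizon&$O(\log(1/\eps))$&\\ \hline
Game, $\alpha<2$&$O(\log^2(1/\eps))$&\\ \hline
Game, $\alpha>2$&$\eps^{-(\alpha-2)}\log^{O(1)}(1/\eps)$&$\Omega(\eps^{-(\alpha-2)})$\\ \hline
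Control, $\alpha<1$&$O(\log^2(1/\eps))$&$\Omega(\log^2(1/\eps))$ if $\theta>0$, $\tau<\frac12$\\ \hline
Control, $\alpha>1$&$\eps^{-O(1)}$&$\Omega(\eps^{-(\alpha-1)})$\\ \hline
\end{tabular}
\caption{Bounds on the logarithm of the sample complexity $\mathfrak C$. The control results concern pairwise interactions. No constant depends on the state or action space.}
\end{table}

\subsection{Most Related Works}

\paragraph{Monte Carlo Methods for MDPs.}
Sparse sampling \cite{KMN} has quasi-polynomial complexity. Polynomial bounds and improved exponents for finite action sets appear in \cite{Grill,BJKK,Dam,Bel}, and \cite{MRZ} treats general action spaces. These works concern a single agent. We use the simple iterative estimator of \cite{KMN,MRZ} as a subroutine.

\paragraph{Learning in Mean-Field Games and Control.}
Best-response methods converge under contraction assumptions, which can be enforced by strong regularization \cite{GHXZ,CK,AKS}. Fictitious play converges under monotonicity \cite{Perrin}. The optimization formulation of \cite{OMO} needs neither, but it is nonconvex and posed on finite spaces. Mean-field control can be lifted to an MDP on distributions \cite{CLT,GGWX,MP}, whose discretization is exponential in the number of states. Yardim, Goldman and He \cite{YGH} prove PPAD-hardness of unregularized games and show that the mean-field approximation can need a population exponential in the horizon. Huang, He and Krause \cite{HHK} study statistical complexity for a given model class. We know of no earlier dimension-free polynomial algorithm at arbitrary $\tau$, and of no earlier identification of the two thresholds.

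\paragraph{Sampling Methods for Equilibria and Dense Optimization.}
The idea of guessing a sample from an unknown solution comes from exhaustive sampling \cite{AKK} and small-support equilibria \cite{LMM}. For one-step problems, dimension-free algorithms are known for smooth Nash equilibria \cite{DGHS} and mean-field free energies \cite{JKM}, with running time exponential in a power of $1/\eps$. For Ising models, \cite{KLR} confines the exponential cost to the few large eigenvalues of the interaction. Our step is to guess the sample in stages, each stage serving as the proposal for the next.

We also use two standard tools: tree representations of binary interactions \cite{Wild}, and the comparison of particle systems with independent samples by relative entropy (see, e.g., \cite{JW}). Our lower bound for games reduces from Brouwer's problem, following \cite{Bab}, and relies on Rubinstein's Euclidean version \cite{Rub} of the bound of \cite{HPV}.

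\subsection{Notation and Paper Structure}

We write $\cP(\mathcal X)$ for the Borel probability measures on $\mathcal X$, $\lambda(f)$ for an integral, and $Pf$ and $\lambda P$ for the actions of a kernel. The norm $\|\cdot\|_\TV$ is the supremum over events, so Pinsker's inequality reads $2\|\lambda-\lambda'\|_\TV^2\le\KL(\lambda|\lambda')$. All maps are measurable. Throughout, $k\coloneqq1+\theta$. No constant depends on the spaces, except in the proof of Proposition \ref{prop:exist}, which is purely qualitative.

Section \ref{sec:main} states the results. Section \ref{sec:hit} analyzes one run of the iteration. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower complexity bounds. Appendix \ref{app} contains the existence, stability and implementation proofs.

\section{Main Results}\label{sec:main}

\subsection{Formulation of Regularized Mean-Field MDPs}

\begin{assumption}\label{ass}
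The spaces $\cS,\cA$ are Polish and $\cZ=\cS\times\cA$. We are given $m_0\in\cP(\cS)$, $\mu\in\cP(\cA)$, $\tau>0$, $\theta\in[0,1]$, $\gamma\in(0,1]$ and a horizon $H\in\{1,2,\dots,\infty\}$, with $\gamma<1$ if $H=\infty$. The cost $c(z,\nu)$ lies in $[0,1]$, and $P$ has the form \eqref{eq:P}. There are $K\ge1$ and a map $\phi$ from $\cZ^2$ to the unit ball of a Euclidean space of any dimension such that, with $\rho_z(\nu,\nu')\coloneqq|\int\phi(z,y)(\nu-\nu')(\dd y)|$,
\[
|c(z,\nu)-c(z,\nu')|\le K\rho_z(\nu,\nu'),\qquad
\KL\big(P_0(\cdot|z,\nu)\,\big|\,P_0(\cdot|z,\nu')\big)\le K^2\rho_z(\nu,\nu')^2 .
\]
\end{assumption}

For example, $P_0(\cdot|z,\nu)$ may be Gaussian with identity covariance and mean $b(z,\int\phi(z,y)\nu(\dd y))$, where $b$ is $K$-Lipschitz in its second argument. We call the model \emph{pairwise} if $P_0$ does not depend on $\nu$ and $c(z,\nu)=\int c(z,y)\nu(\dd y)$. Any kernels $P_0,P_1$ and any $c:\cZ^2\to[0,1]$ give a pairwise model, with $\phi=c$ and $K=1$. \emph{We consider the game under Assumption \ref{ass}, and the control problem for pairwise models.}

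A \emph{flow} is a sequence $\nu=(\nu_t)$ in $\cP(\cZ)$. A \emph{policy} is a sequence $\pi=(\pi_t)$ of kernels from $\cS$ to $\cA$. It generates the flow $\nu^\pi$ given by $m_0^\pi=m_0$ and
\[
\nu_t^\pi=m_t^\pi\otimes\pi_t,\qquad m_{t+1}^\pi=\int P(\cdot|z,\nu_t^\pi)\,\nu_t^\pi(\dd z).
\]
We compare policies through
$\Delta(\pi,\pi')\coloneqq\sum_{t<H}\int\|\pi_t(\cdot|s)-\pi_t'(\cdot|s)\|_\TV\,m_t^\pi(\dd s)$.

Both problems are governed by a soft Bellman equation. For the game, put $(\tilde c,\tilde\gamma,\tilde P)=(c,\gamma,P)$. For the control problem, put
\begin{equation}\label{eq:tilde}
\begin{gathered}
\tilde c(z,\nu)=\int\big(c(z,y)+c(y,z)\big)\nu(\dd y),\qquad\tilde\gamma=k\gamma,\\
\tilde P(\cdot|z,\nu)=\frac1k\Big(P(\cdot|z,\nu)+\theta\int P_1(\cdot|y,z)\,\nu(\dd y)\Big).
\end{gathered}
\end{equation}
The added terms charge an agent for its effect on its partner.

\begin{definition}[Response]\label{def:response}
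For a flow $\nu=(\nu_t)_{t<h}$ of length $h\le H$, set $Q_t=0$ for $t\ge h$ and
\[
Q_t(z)=\tilde c(z,\nu_t)+\tilde\gamma\,\tilde PV_{t+1}(z,\nu_t)\quad(t<h),\qquad
V_t(s)=-\tau\log\int e^{-Q_t(s,a)/\tau}\mu(\dd a).
\]
For the game with $h=\infty$, take the unique bounded solution. We write $Q_t[\nu]$ and $V_t[\nu]$ for these functions. The \emph{response} to $\nu$ is the policy $\pi_t[\nu](\dd a|s)=e^{(V_t(s)-Q_t(s,a))/\tau}\mu(\dd a)$. A flow of length $H$ is a \emph{fixed point} if it is generated by its own response.
\end{definition}

The fixed points of the game are its regularized equilibria. The game asks for a policy with small residual
\[
\Res(\pi)\coloneqq\sum_{t<H}\gamma^t\int\big\|\pi_t(\cdot|s)-\pi_t[\nu^\pi](\cdot|s)\big\|_\TV\,m_t^\pi(\dd s).
\]
The control problem asks for the infimum $J^\star$ of
\[
J(\pi)\coloneqq\sum_{t<H}\gamma^t\Big(\int c(z,\nu_t^\pi)\,\nu_t^\pi(\dd z)+\tau\int\KL(\pi_t(\cdot|s)|\mu)\,m_t^\pi(\dd s)\Big).
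\]

\begin{proposition}\label{prop:exist}
Let $H<\infty$. The game has a fixed point. The control problem has a fixed point whose response minimizes $J$.
\end{proposition}

The proof is given in Appendix \ref{app}.

One \emph{query} draws a sample from $m_0$, $\mu$ or $P_1(\cdot|z,y)$. The oracle also evaluates $c(z,\nu)$ or samples from $P_0(\cdot|z,\nu)$ when $\nu$ is an empirical measure, and this counts as one query per atom. A policy is delivered as a randomized procedure that returns an action given $(t,s)$.

\begin{definition}[Sample complexity]
Fix $(\theta,\gamma,\tau,K,H)$. An algorithm has cost $\mathfrak C$ if it makes at most $\mathfrak C$ queries and its output policy makes at most $\mathfrak C$ queries per action. Let $\Cg(\eps)$ be the least cost of an algorithm that, in every model and with probability at least $2/3$, outputs $\pi$ with $\Res(\pi)\le\eps$. Define $\Cc(\eps)$ in the same way, where the output is a number within $\eps$ of $J^\star$ and a policy with $J(\pi)\le J^\star+\eps$.
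\end{definition}

\subsection{The Sampled Response Iteration and Its Success Probability}

Let $H<\infty$. For a policy $\pi$ and a flow $\nu$, define the flow $\lambda=\Phi(\pi,\nu)$ by freezing the measure argument of $P_0$:
\begin{equation}\label{eq:Phi}
\lambda_t=m_t\otimes\pi_t,\qquad
m_{t+1}=(1-\theta)\int P_0(\cdot|z,\nu_t)\,\lambda_t(\dd z)+\theta\,(\lambda_t\otimes\lambda_t)P_1 .
\end{equation}
Then $\nu=\nu^\pi$ if and only if $\nu=\Phi(\pi,\nu)$. The measure $\lambda_t$ depends only on $\pi_0,\dots,\pi_t$ and $\nu_0,\dots,\nu_{t-1}$. It can be sampled exactly by recursion: toss a $\theta$-coin, draw one or two independent samples from $\lambda_{t-1}$, make the transition, and draw an action. This uses at most $2^{t+1}$ actions.

\begin{definition}[Sampled response iteration]\label{def:run}
Fix $\kappa\in(1,4]$ and $N\ge H$. Let $\hat\nu^0$ be the flow of length zero. For $n=1,\dots,N$ and $t<\min(n,H)$, let $\hat\nu^n_t$ be the empirical measure of
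\[
\ell_{n,t}\coloneqq\lceil\kappa^{n-t}\rceil\quad\text{draws from}\quad\Phi_t\big(\pi[\hat\nu^{n-1}],\hat\nu^{n-1}\big).
\]
The draws of a round are independent given the earlier rounds. The \emph{run} returns $\pi[\hat\nu^N]$.
\end{definition}

Here actions are drawn exactly from the response; Section \ref{sec:upper} removes this idealization. Put
\[
R\coloneqq2\sum_{j<H}\tilde\gamma^j,\qquad L\coloneqq e^{R/\tau},\qquad G(x)\coloneqq\sum_{j=0}^Hx^j .
\]
Every $Q_t[\nu]$ and $V_t[\nu]$ takes values in $[0,R]$.

\begin{theorem}\label{thm:hit}
Let $H<\infty$, let $\nu^\star$ be any fixed point of the game or of the control problem, and let $\pi^\star=\pi[\nu^\star]$. For $p\ge2$ put
\begin{equation}\label{eq:D}
D\coloneqq p\,\Big(\frac{C_0KRL^{1/p}}{\tau}\,G\big(\tilde\gamma L^{1/p}\sqrt\kappa\big)\Big)^2,
\end{equation}
where $C_0$ is an absolute constant. Then one run satisfies
\begin{equation}\label{eq:hit}
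\bP\Big(\Delta\big(\pi^\star,\pi[\hat\nu^N]\big)\le2H\sqrt D\,\kappa^{-(N-H)/2}\Big)\ge\tfrac14e^{-2\cI},
\qquad\cI\coloneqq8NH\,G(k/\kappa)\,(D+K^2).
\end{equation}
For the control problem with $k\gamma<1$ and $k\gamma^2\kappa<1$, the bound \eqref{eq:hit} also holds with a constant $D$ that depends only on $\theta,\gamma,\tau,\kappa$.
\end{theorem}

The proof is given in Section \ref{sec:hit}. The error decreases geometrically in $N$, while $\cI$ grows only linearly.

\subsection{Sample Complexities and Their Optimality}

\begin{theorem}\label{thm:upper}
Let $\tau>0$ and $\eps\in(0,1/4)$. Below, $C$ depends only on $\theta,\gamma,\tau,K,H$.
\begin{enumerate}[(i)]
\item If $H<\infty$, then $\Cg(\eps)$ and $\Cc(\eps)$ are at most $C\eps^{-a}$. Here $a=C_{(H)}K^2(1+\tau^{-3})$, and $C_{(H)}$ depends only on $H$.
\item If $H=\infty$, then
\[
\log\Cg(\eps)\le
\begin{cases}
C\log^2(1/\eps)&\text{if }k\gamma^2<1,\\
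C\eps^{-(\alpha-2)}\log^C(1/\eps)&\text{if }k\gamma^2\ge1.
\end{cases}
\]
\item If $H=\infty$, then $\log\Cc(\eps)\le C\log^2(1/\eps)$ if $k\gamma<1$, and $\log\Cc(\eps)\le\eps^{-C}$ otherwise.
\end{enumerate}
The same bounds hold for the number of arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $H=\infty$ and $\theta>0$. There is $c_*>0$, depending only on $\theta,\gamma,\tau$, such that for all small $\eps$:
\begin{enumerate}[(i)]
\item if $k\gamma^2>1$, then $\log\Cg(\eps)\ge c_*\eps^{-(\alpha-2)}$;
\item if $k\gamma>1$, then $\log\Cc(\eps)\ge c_*\eps^{-(\alpha-1)}$;
\item if $\tau<1/2$, then $\log\Cc(\eps)\ge c_*\log^2(1/\eps)$.
\end{enumerate}
The hard models are pairwise and have known transitions. Those in (i) and (ii) have finitely many states and two actions.
\end{theorem}

The proofs are given in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{remark}[Origin of the thresholds]
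Going forward one step multiplies relative entropy by at most $k$ (Lemma \ref{lem:forward}). Going backward one step multiplies the squared error of the Q-function by about $\gamma^2$ in the game and $k\gamma^2$ in the control problem (Lemmas \ref{lem:backward} and \ref{lem:variance}). The thresholds are where the products $k\gamma^2$ and $k^2\gamma^2$ equal one. The constant $K$ plays no part in them.
\end{remark}

\begin{remark}[All equilibria]
Fix $H<\infty$ and measure flows by $\max_t\|\cdot\|_\TV$. By Theorem \ref{thm:hit} and Lemma \ref{lem:stable}, the flow generated by the output of one run is within $\eps$ of any given equilibrium with probability at least $\eps^C$. For equilibria more than $2\eps$ apart these events are disjoint, so a maximal family of such equilibria has at most $\eps^{-C}$ members. By a union bound, $\eps^{-2C}$ runs approximate \emph{every} equilibrium within $3\eps$, with probability tending to one as $\eps\to0$.
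\end{remark}

\begin{remark}[Exploitability]
In the discounted game, an agent who deviates optimally gains $\tau\sum_t\gamma^t\int\KL(\pi_t|\pi_t[\nu^\pi])\,\dd m_t^\pi$. By Pinsker's inequality this is at least $2\tau(1-\gamma)\Res(\pi)^2$. It is $O(\Res(\pi))$ for our output, whose density with respect to $\mu$ is bounded. The threshold $k\gamma^2=1$ is therefore the same if accuracy is measured by this gain.
\end{remark}

\section{Analysis of the Sampled Response Iteration}\label{sec:hit}

In this section $H<\infty$. We begin with some facts about the soft minimum.

\begin{lemma}\label{lem:gibbs}
Let $Q,Q':\cA\to[0,R]$ have soft minima $V,V'$, and let $e=Q'-Q$. For $u\in[0,1]$ let $\pi^u\propto\exp(-(Q+ue)/\tau)\mu$. Then $L^{-1}\le\dd\pi^u/\dd\mu\le L$, and
\[
V'-V=\int_0^1\pi^u(e)\,\dd u,\qquad
\KL(\pi^0|\pi^1)=\frac1{\tau^2}\int_0^1(1-u)\Var_{\pi^u}(e)\,\dd u,\qquad
\chi^2(\pi^u|\pi^0)\le\frac{4L^5}{\tau^2}\mu(e^2).
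\]
In particular, for $p\ge2$, both $|V'-V|$ and $\tau\KL(\pi^0|\pi^1)^{1/2}$ are at most $\min\{\|e\|_\infty,(L\mu(|e|^p))^{1/p}\}$.
\end{lemma}

\begin{proof}
The density bounds are immediate. The function $\psi(u)=\log\mu(\exp(-(Q+ue)/\tau))$ has $\psi'(u)=-\pi^u(e)/\tau$ and $\psi''(u)=\Var_{\pi^u}(e)/\tau^2$. The two identities follow from $V'-V=-\tau(\psi(1)-\psi(0))$ and $\KL(\pi^0|\pi^1)=\psi(1)-\psi(0)-\psi'(0)$. The $u$-derivative of $\dd\pi^u/\dd\mu$ is at most $L\tau^{-1}(|e|+L\mu(|e|))$ in absolute value, which gives the $\chi^2$ bound. The last claim is Jensen's inequality under $\pi^u\le L\mu$.
\end{proof}

The next lemma propagates sampling errors backward in time. Working in $L^p$ reduces the Lipschitz factor of the soft minimum to $L^{1/p}$, which is why $\tau$ is unrestricted.

\begin{lemma}\label{lem:backward}
Let $\nu$ be a flow of length $H$, and let $h\le H$. For $t<h$, let $\hat\nu_t$ be the empirical measure of $\ell_t$ draws from $\nu_t$, all draws being independent. Put $e_t=Q_t[\hat\nu]-Q_t[\nu]$, $f_t=V_t[\hat\nu]-V_t[\nu]$ and $E_t=\sup_z\|e_t(z)\|_{L^p}$, where $p\ge2$. For $t<h$,
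\begin{equation}\label{eq:split}
e_t(z)=\xi_t(z)+\tilde\gamma\,\tilde Pf_{t+1}(z,\nu_t),\qquad
\sup_z\|\xi_t(z)\|_{L^p}\le C_0KR\sqrt{p/\ell_t},
\end{equation}
with an absolute constant $C_0\ge1$. Consequently $E_t\le C_0KR\sqrt{p/\ell_t}+\tilde\gamma L^{1/p}E_{t+1}$. Moreover $E_h\le R$, and $E_h=0$ if $h=H$.
\end{lemma}

\begin{proof}
Let $\hat V=V_{t+1}[\hat\nu]$. The identity holds with
\[
\xi_t(z)=\big(\tilde c+\tilde\gamma\tilde P\hat V\big)(z,\hat\nu_t)-\big(\tilde c+\tilde\gamma\tilde P\hat V\big)(z,\nu_t).
\]
The function $\hat V$ is independent of $\hat\nu_t$, so we condition on it. In the control problem, $\xi_t(z)$ is the centered empirical mean of a function with values in $[0,R]$. In the game, it is such a mean (the $P_1$ term) plus a term bounded by $K(1+R)\rho_z(\hat\nu_t,\nu_t)$, by Assumption \ref{ass} and Pinsker's inequality.

The centered mean of $\ell$ i.i.d.\ vectors in a Euclidean unit ball has second moment at most $1/\ell$. By the bounded differences inequality its $L^p$ norm is $O(\sqrt{p/\ell})$. This proves \eqref{eq:split}. Lemma \ref{lem:gibbs} gives $\|f_{t+1}(s)\|_{L^p}\le L^{1/p}E_{t+1}$ for each $s$. Since $\tilde P(\cdot|z,\nu_t)$ is a deterministic probability measure, Minkowski's inequality gives the recursion.
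\end{proof}

\begin{lemma}\label{lem:forward}
Let $\lambda=\Phi(\pi,\nu)$, with state marginals $m_t$, and let $\lambda'=\Phi(\pi',\nu')$. Then
\[
\KL(\lambda_t|\lambda_t')\le k\KL(\lambda_{t-1}|\lambda_{t-1}')+K^2\!\int\rho_z(\nu_{t-1},\nu_{t-1}')^2\lambda_{t-1}(\dd z)+\int\KL(\pi_t|\pi_t')\,\dd m_t ,
\]
where the first two terms are absent for $t=0$.
\end{lemma}

\begin{proof}
By the chain rule, the left side is $\KL(m_t|m_t')$ plus the last term. Apply joint convexity to the mixture in \eqref{eq:Phi}, and then the data processing inequality. The $P_0$ part contributes at most $1-\theta$ times the sum of $\KL(\lambda_{t-1}|\lambda'_{t-1})$ and the middle term. The $P_1$ part contributes at most $2\theta\KL(\lambda_{t-1}|\lambda'_{t-1})$.
\end{proof}

For the control problem, the factor $\tilde\gamma=k\gamma$ in Lemma \ref{lem:backward} is too large to reach the threshold. On variances it improves to $\sqrt k\gamma$.

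\begin{lemma}\label{lem:variance}
In the control problem, let $\lambda\in\cP(\cZ)$ and $m=(1-\theta)\lambda P_0+\theta(\lambda\otimes\lambda)P_1$. For bounded $f$,
\[
\Var_\lambda\big(\tilde\gamma\tilde Pf(\cdot,\lambda)\big)\le k\gamma^2\Var_m(f).
\]
\end{lemma}

\begin{proof}
Let $v_0$ and $v_1$ be the variances of $f$ under $\lambda P_0$ and $(\lambda\otimes\lambda)P_1$. Put $g_1(z)=\int P_1f(z,y)\lambda(\dd y)$ and $g_2(z)=\int P_1f(y,z)\lambda(\dd y)$. Then $\tilde\gamma\tilde Pf=\gamma((1-\theta)P_0f+\theta(g_1+g_2))$ and $\Var_\lambda(P_0f)\le v_0$.

The functions $g_1,g_2$ are the conditional means of $f$ given each of two independent partners. Their centered versions are orthogonal projections onto orthogonal subspaces, so $\Var_\lambda(g_1)+\Var_\lambda(g_2)\le v_1$. Hence $\Var_\lambda(g_1+g_2)\le2v_1$. By the triangle and Cauchy--Schwarz inequalities, the variance to be bounded is at most
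\[
\gamma^2\big((1-\theta)\sqrt{v_0}+\theta\sqrt{2v_1}\big)^2\le\gamma^2(1+\theta)\big((1-\theta)v_0+\theta v_1\big)\le k\gamma^2\Var_m(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Let $\bP$ be the joint law of the atoms of $\hat\nu^1,\dots,\hat\nu^N$ in a run. Let $\bP^\star$ be the law under which all these atoms are independent, and those of $\hat\nu_t^n$ have law $\nu_t^\star$. We show that the run succeeds with probability $1/2$ under $\bP^\star$, and that $\KL(\bP^\star|\bP)\le\cI$. Write $m_t^\star$ for the state marginal of $\nu^\star_t$.

\emph{Step 1: the policy error under $\bP^\star$.} We claim that for $t\le\min(n,H-1)$,
\begin{equation}\label{eq:Dnt}
D_{n,t}\coloneqq\E^\star\int\KL\big(\pi_t^\star\,\big|\,\pi_t[\hat\nu^n]\big)\,\dd m_t^\star\le D\kappa^{t-n}.
\end{equation}
Apply Lemma \ref{lem:backward} to $\nu^\star$ and $\hat\nu^n$, with $h=\min(n,H)$. Iterating its recursion gives
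\begin{equation}\label{eq:Et}
E_t\le C_0KR\sqrt p\,\sum_{j=0}^{h-t}(\tilde\gamma L^{1/p})^j\kappa^{-(n-t-j)/2},\qquad t\le h.
\end{equation}
The term $j=h-t$ covers the terminal error, which is at most $R$ if $h=n$ and is zero otherwise. Lemma \ref{lem:gibbs} and Jensen's inequality give $D_{n,t}\le\tau^{-2}L^{2/p}E_t^2$. This proves \eqref{eq:Dnt} with $D$ as in \eqref{eq:D}.

\emph{Step 2: the improved constant for control.} Assume $k\gamma<1$ and $k\gamma^2\kappa<1$. In this step $C$ depends only on $\theta,\gamma,\tau,\kappa$. Note that $R\le2/(1-k\gamma)$, so $L\le C$.

Fix $r<1$ with $r>\max(k\gamma,\kappa^{-1/2})$. Then fix $p$ so large that $k\gamma L^{1/p}\le r$ for all $H$, and $r^p\le1/\kappa$. By \eqref{eq:Et}, $E_t\le Cr^{n-t}$, and hence $E_t^p\le C\kappa^{t-n}$. Also fix $\eta>0$ with $(1+\eta)k\gamma^2\kappa<1$.

For $t\le\min(n,H-1)$, put $\bar e_t=\nu_t^\star(e_t)$ and $\sigma_t^2=\E^\star\Var_{\nu_t^\star}(e_t)$. At a state $s$, Lemma \ref{lem:gibbs} gives $f_t(s)-\bar e_t=\int_0^1\pi^u(e_t(s,\cdot)-\bar e_t)\dd u$, with $\pi^0=\pi^\star_t(\cdot|s)$. For any $g$, the Cauchy--Schwarz inequality gives $\pi^u(g)^2\le(1+\chi^2(\pi^u|\pi^0))\pi^0(g^2)$. Therefore
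\[
(f_t(s)-\bar e_t)^2\le(1+\eta)\,\pi^0\big((e_t(s,\cdot)-\bar e_t)^2\big)+4R^2\,\mathbf 1\big\{4L^5\tau^{-2}\mu(e_t(s,\cdot)^2)>\eta\big\}.
\]
By Markov's inequality with exponent $p/2$, the last event has probability at most $CE_t^p$. Integrating over $s$ gives
\[
\E^\star\Var_{m_t^\star}(f_t)\le(1+\eta)\sigma_t^2+C\kappa^{t-n}.
\]
Combine this bound at time $t+1$ with \eqref{eq:split} and Lemma \ref{lem:variance}. We obtain
\[
\sigma_t\le C\kappa^{(t-n)/2}+\gamma\sqrt{(1+\eta)k}\;\sigma_{t+1},\qquad t<h,
\]
where $\sigma_n\le R$ if $n<H$, and $\sigma_H\coloneqq0$. By the choice of $\eta$, iteration gives $\sigma_t^2\le C\kappa^{t-n}$. Since $\pi^u\le L^2\pi^0$, the formula for $\KL$ in Lemma \ref{lem:gibbs} gives $D_{n,t}\le L^2\tau^{-2}\sigma_t^2$. Thus \eqref{eq:Dnt} holds with $D=C$. The remaining steps use only \eqref{eq:Dnt}.

\emph{Step 3: the relative entropy of a run.} For $t\le\min(n,H-1)$ let
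$I_{n,t}=\E^\star\KL(\nu_t^\star\,|\,\Phi_t(\pi[\hat\nu^n],\hat\nu^n))$.
We have $\nu^\star=\Phi(\pi^\star,\nu^\star)$ and $\E^\star\rho_z(\nu_{t-1}^\star,\hat\nu_{t-1}^n)^2\le1/\ell_{n,t-1}\le\kappa^{t-n}$. Lemma \ref{lem:forward} therefore gives, with $I_{n,-1}=0$,
\[
I_{n,t}\le kI_{n,t-1}+(D+K^2)\kappa^{t-n},\qquad\text{so}\qquad I_{n,t}\le(D+K^2)\,G(k/\kappa)\,\kappa^{t-n}.
\]
Also $\ell_{n+1,t}\le2\kappa^{n+1-t}\le8\kappa^{n-t}$. The chain rule over rounds yields
\[
\KL(\bP^\star|\bP)=\sum_{n<N}\ \sum_{t\le\min(n,H-1)}\ell_{n+1,t}\,I_{n,t}\le\cI .
\]

\emph{Step 4: change of measure.} By Pinsker's inequality and \eqref{eq:Dnt},
$\E^\star\Delta(\pi^\star,\pi[\hat\nu^N])\le H\sqrt D\kappa^{-(N-H)/2}$.
So the event $B$ in \eqref{eq:hit} has $\bP^\star(B)\ge1/2$. Data processing applied to the indicator of $B$ gives
\[
\cI\ge\bP^\star(B)\log\frac1{\bP(B)}-\log2 ,
\]
and \eqref{eq:hit} follows.
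\end{proof}

\section{Proofs of Sample Complexities}\label{sec:upper}

Let $H<\infty$. Write $\Psi=\Res$ for the game and $\Psi=J$ for the control problem, and put
\[
W\coloneqq\big(4KRL(\tau+\tau^{-1})\big)^H .
\]
The next two lemmas are proved in Appendix \ref{app}. Crude bounds suffice, and their implied constants are absolute.

\begin{lemma}\label{lem:stable}
Any two policies satisfy $\|\nu_t^\pi-\nu_t^{\pi'}\|_\TV\le(4K)^H\Delta(\pi,\pi')$ for $t<H$. If their densities with respect to $\mu$ lie in $[1/(2L),2L]$, then $|\Psi(\pi)-\Psi(\pi')|\le W^{O(1)}\Delta(\pi,\pi')$.
\end{lemma}

\begin{lemma}\label{lem:implement}
Let $\hat\nu$ be a flow of empirical measures with at most $\ell\ge1$ atoms each, and let $\delta\in(0,1/2]$. Each of the following takes at most $\ell(W/\delta)^{O(H)}$ queries and arithmetic operations:
\begin{enumerate}[(a)]
\item estimating $Q_t[\hat\nu](z)$ or $V_t[\hat\nu](s)$ by a number in $[0,R]$, with mean absolute error at most $\delta$;
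\item drawing an action from a policy whose density with respect to $\pi[\hat\nu]$ lies in $[1-\delta,1+\delta]$;
\item estimating $\Psi(\pi[\hat\nu])$ with mean absolute error at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: a general bound for finite $H$.} By Proposition \ref{prop:exist}, some fixed point has a response $\pi^\star$ that minimizes $\Psi$. Fix $\kappa$ and $D$ as in Theorem \ref{thm:hit}, and put $X=W(1+D)/\eps$. Call a run \emph{good} if $\Psi(\pi[\hat\nu^N])\le\Psi(\pi^\star)+\eps/4$. By Lemma \ref{lem:stable}, we can choose $N\ge H$ with $\kappa^N\le X^{O(1)}$ such that the event in \eqref{eq:hit} implies that the run is good.

A run draws at most $A$ actions, where $A\le X^{O(1)}/\log\kappa$. Draw them by Lemma \ref{lem:implement}(b) with $\delta=1/(2A)$. The conditional law of each action then dominates $1-\delta$ times the ideal one. Hence the law of the implemented run dominates $(1-\delta)^A\ge1/2$ times the ideal law, and the run is good with probability at least $e^{-2\cI}/8$.

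Perform $\lceil16e^{2\cI}\rceil$ independent runs. With probability at least $5/6$, one of them is good. For each run, estimate $\Psi(\pi[\hat\nu^N])$ by the median of $O(\cI)$ estimates from Lemma \ref{lem:implement}(c) with $\delta=\eps/16$. With probability at least $5/6$, all medians have error at most $\eps/4$.

Select the run with the smallest median. On the two events above, its median is within $\eps/2$ of $\Psi(\pi^\star)$, and its response has $\Psi\le\Psi(\pi^\star)+3\eps/4$. Output this median and the sampler of Lemma \ref{lem:implement}(b), with $\delta=X^{-O(1)}$ small enough to change $\Psi$ by at most $\eps/4$. Since $N=O(\log X/\log\kappa)$, the total cost $\mathfrak C$ satisfies
\begin{equation}\label{eq:master}
\log\mathfrak C=O\Big(\frac{H\,G(k/\kappa)\,(D+K^2)}{\log\kappa}\,\log\frac{W(1+D)}{\eps}\Big),
\end{equation}
with an absolute implied constant.

\emph{Step 2: part (i).} Take $\kappa=2$ and $p=2+HR/\tau$, so that $L^{H/p}\le\exp(1)$. Since $R\le2^{H+1}$, we have $D\le C_{(H)}K^2(1+\tau^{-3})$. Now use \eqref{eq:master}.

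\emph{Step 3: truncation.} For the infinite-horizon problems, let $H$ now be the least positive integer with $(1+H/\tau)\gamma^H/(1-\gamma)\le\eps/2$. Solve the problem with horizon $H$ to accuracy $\eps/2$, and play $\mu$ from time $H$ on.

For control, truncation can only decrease $J$, and it changes $J$ by at most $\gamma^H/(1-\gamma)$ for policies that play $\mu$ from time $H$ on. For the game, it changes $Q_t[\nu]$ by at most $\gamma^{H-t}/(1-\gamma)$. By Lemma \ref{lem:gibbs} it then changes $\Res$ by at most $\eps/2$, including the terms $t\ge H$. So the output has accuracy $\eps$ in both cases.

From now on, implied constants depend on $\theta,\gamma,\tau,K$. We have $H=O(\log(1/\eps))$ and $\gamma^{-H}=O(\eps^{-1}\log(1/\eps))$. If $\tilde\gamma<1$, then $R$ and $L$ are bounded independently of $H$, and $\log W=O(H)$.

\emph{Step 4: part (ii).} If $k\gamma^2<1$, choose $\kappa\in(k,4]$ with $\gamma^2\kappa<1$. Then choose a fixed $p$ for which $\gamma L^{1/p}\sqrt\kappa$ is bounded away from one from below, uniformly in $H$. Both $D$ and $G(k/\kappa)$ are $O(1)$, so \eqref{eq:master} is $O(\log^2(1/\eps))$.

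If $k\gamma^2\ge1$, take $\kappa=k>1$ and $p=2+HR/\tau$. Then $G(k/\kappa)=H+1$ and $D=O(H^3(k\gamma^2)^H)$. The claim follows because $(k\gamma^2)^H=(\gamma^{-H})^{\alpha-2}$.

\emph{Step 5: part (iii).} If $k\gamma<1$, choose $\kappa\in(k,4]$ with $k\gamma^2\kappa<1$. The last assertion of Theorem \ref{thm:hit} allows $D=O(1)$, so \eqref{eq:master} is $O(\log^2(1/\eps))$. Otherwise take $\kappa=k$ and $p=2+HR/\tau$. Then $R$, $D$ and $\log W$ are all $\exp(O(H))=\eps^{-O(1)}$.
\end{proof}

\section{Proofs of Lower Bounds}\label{sec:lower}

\subsection{A Common Construction}

All three families of models use meetings to collect a sample of the population's past behavior. The state contains a clock and a list of \emph{records}. At first the list holds only the agent's own record. During $T$ \emph{spreading steps}, $P_0$ leaves the list unchanged, and $P_1$ appends the partner's list, truncating at length $2^T$. These steps have zero cost. A \emph{final cost}, which depends only on the list, is then paid once, and the agent moves to an absorbing state with zero cost.

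The length $Z_t$ of the list after $t$ spreading steps satisfies $\E Z_t=k^t$ and $\E Z_{t+1}^2=k\E Z_t^2+2\theta k^{2t}$. By induction, $\E Z_t^2\le2k^{2t}$. Put $n=\lfloor k^T/2\rfloor-1$, and call a final list \emph{long} if it has more than $n$ entries. By the Paley--Zygmund inequality,
\[
q\coloneqq\bP(Z_T>n)\ge1/8 .
\]
The \emph{sample} of a long list consists of its entries $2,\dots,n+1$. Given that the list is long, these are independent draws from the population's law of records, and they are independent of the agent's own record. In each proof below, $T\to\infty$ as $\eps\to0$.

\subsection{Games}

On $\R^d$ we use the normalized norms $\|x\|_r=(d^{-1}\sum_i|x_i|^r)^{1/r}$. We need the following theorem, stated after rescaling the cube. The success probability in it is immaterial, since one evaluation checks a candidate.

\begin{theorem}[Rubinstein {\cite[Section 4]{Rub}}]\label{thm:rub}
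There are absolute constants $\Lambda,\eta_0,c_0>0$ such that the following holds for large $d$. Suppose that a randomized algorithm, for every $f:[-1,1]^d\to[-1,1]^d$ that is $\Lambda$-Lipschitz in $\|\cdot\|_2$, finds with probability at least $1/2$ a point with $\|f(x)-x\|_2\le\eta_0$. Then it needs at least $2^{c_0d}$ evaluations of $f$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\cA=\{\pm1\}$ with $\mu$ uniform. The initial state is a uniform type $i\in\{1,\dots,d\}$. The record is the pair $(i,a)$ at time $0$, and the spreading steps are $0,\dots,T-1$. Put $\delta=q\gamma^T/(2\tau)$, and let $\Pi$ be the projection onto $[-1,1]^d$. For a sample $(i_j,a_j)_{j\le n}$, put $\hat b_i=\frac dn\sum_ja_j\mathbf 1\{i_j=i\}$.

Given $f$ as in Theorem \ref{thm:rub}, let the final cost of an agent with own record $(i,a)$ be
\[
\tfrac12\big(1-a\,f_i(\Pi(\hat b/\delta))\big)\ \text{ if its list is long},\qquad\tfrac12\ \text{ otherwise}.
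\]
Each query can be answered with at most one evaluation of $f$.

Suppose $\Res(\pi)\le\eps$. Let $b_i$ be the mean action of type $i$ under $\pi_0$, and put $x=\Pi(b/\delta)$ and $\bar f=\E f(\Pi(\hat b/\delta))$. We have $\E\hat b=b$ and $\Var(\hat b_i)\le d/n$, so $\|\bar f-f(x)\|_2\le\Lambda\delta^{-1}\sqrt{d/n}$.

Actions after time $0$ have no effect. Hence $Q_0[\nu^\pi](i,a)=\frac12\gamma^T(1-qa\bar f_i)$, and the response of type $i$ has mean $\tanh(\delta\bar f_i)$. The term $t=0$ of the residual gives $d^{-1}\sum_i|b_i-\tanh(\delta\bar f_i)|\le2\eps$. Since $|\tanh u-u|\le|u|^3$,
\begin{equation}\label{eq:brouwer}
\tfrac12\|x-f(x)\|_2^2\le\|x-f(x)\|_1\le\|b/\delta-f(x)\|_1\le\frac{2\eps}\delta+\delta^2+\frac\Lambda\delta\sqrt{\frac dn}.
\end{equation}

Let $T$ be the largest integer with $\gamma^T\ge C_1\eps$, and let $d=\lfloor c_1n\delta^2\rfloor$. If $C_1$ is large and $c_1$ is small, then \eqref{eq:brouwer} gives $\|x-f(x)\|_2\le\eta_0/2$ for small $\eps$. Moreover $d$ is of order $(k\gamma^2)^T$, hence of order $\eps^{-(\alpha-2)}$.

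Calling the output policy $O(\delta^{-2})$ times per type gives, with probability at least $3/4$, a point of the cube within $\eta_0/(2+2\Lambda)$ of $x$ in $\|\cdot\|_2$. That point solves the problem in Theorem \ref{thm:rub}. The overall success probability is at least $\frac23\cdot\frac34=\frac12$. Therefore $O(d\delta^{-2})\,\Cg(\eps)\ge2^{c_0d}$, which proves the claim.
\end{proof}

\subsection{Control}

\begin{lemma}\label{lem:needle}
Consider a model with final cost $1$. For a random parameter $\omega$, consider the models obtained by lowering the final cost to $0$ on a set $B_\omega$ of lists. Suppose that this lowers $J^\star$ by more than $2\eps$ for every $\omega$, and that each fixed list lies in $B_\omega$ with probability at most $\zeta$. Then $\Cc(\eps)\ge1/(3\zeta)$.
\end{lemma}

\begin{proof}
Run an algorithm of cost $\mathfrak C$ on the first model and on a random modification, with the same randomness for the algorithm and the transitions. The two executions agree unless the first one queries the cost of a list in $B_\omega$. This has probability at most $\mathfrak C\zeta$. With probability at least $1/3$ both estimates of $J^\star$ are correct, and then they differ.
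\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Use the actions and records of part (i), with $d=n^2$ types. Let $T$ be the largest integer with $\gamma^T/64>2\eps$, and put $\delta^2=\gamma^T/(64\tau)$. Let $\omega$ be uniform on $\{\pm1\}^d$. Let $B_\omega$ consist of the long lists whose sample has distinct types and satisfies $\sum_j\omega_{i_j}a_j\ge\delta n/2$. By Hoeffding's inequality, we may take $\zeta=\exp(-\delta^2n/8)$. Here $\delta^2n$ is of order $(k\gamma)^T$, hence of order $\eps^{-(\alpha-1)}$.

Consider the policy in which type $i$ has mean action $\delta\omega_i$ at time $0$ and plays $\mu$ afterward. Its entropy cost is at most $\tau\delta^2=\gamma^T/64$. The list is long with probability at least $1/8$. Given this, the types are distinct with probability at least $1/2$. Given the types, the sum is large enough with probability at least $1-\zeta\ge1/2$. Thus $J^\star$ drops by at least $\gamma^T/32-\gamma^T/64>2\eps$, and Lemma \ref{lem:needle} applies.
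\end{proof}

Below the threshold such a tilt costs too much entropy. Instead we let symmetry breaking give the population a free choice at every step.

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Let $\cA$ be the unit circle in $\R^2$, with $\mu$ uniform. At times $t<T$, the pairwise cost of actions $a,a'$ is $\frac12(1-\langle a,a'\rangle)$, and both kernels store the agent's own action. The record is the resulting vector in $\cA^T$. The spreading steps are $T,\dots,2T-1$.

By convexity of relative entropy, the regularized cost at a time $t<T$ is at least
\[
F(\lambda)=\tfrac12\Big(1-\Big|\int a\,\lambda(\dd a)\Big|^2\Big)+\tau\KL(\lambda|\mu),
\]
where $\lambda$ is the law of the action. Equality holds if the policy ignores the state. By compactness and lower semicontinuity, $F$ has a minimizer.

The density $1+2ua_1$, where $a_1$ is the first coordinate, has $F=\frac12-(\frac12-\tau)u^2+o(u^2)$ as $u\to0$. Every law with mean zero has $F\ge\frac12$. Since $\tau<1/2$, the mean of a minimizer therefore has length $r>0$. By rotation, for each unit vector $v$ there is a minimizer $\lambda_v$ with mean $rv$. Thus, when the final cost is $1$, playing $\lambda_{\omega_t}$ at times $t<T$ and $\mu$ afterward is optimal for \emph{every} $\omega\in\cA^T$.

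Let $\omega$ be uniform on $\cA^T$. Let $B_\omega$ consist of the long lists in which, for each $t<T$, the sample mean of the $t$-th action is within $n^{-1/4}$ of $r\omega_t$. For a fixed list, the admissible values of $\omega_t$ form a set of diameter at most $2n^{-1/4}/r$, whose $\mu$-measure is at most $n^{-1/4}/r$. So we may take $\zeta=(rn^{1/4})^{-T}$.

Under the policy $(\lambda_{\omega_t})$, Chebyshev's inequality shows that a long list lies in $B_\omega$ with probability at least $1-Tn^{-1/2}\ge1/2$. Hence $J^\star$ drops by at least $\gamma^{2T}/16$. Take the largest $T$ for which this exceeds $2\eps$. Then $\log(1/\zeta)$ is of order $T^2$, hence of order $\log^2(1/\eps)$. Lemma \ref{lem:needle} completes the proof.
\end{proof}

\section{Conclusion and Future Work}

Entropy regularization makes equilibria and global optima of mean-field MDPs accessible at a dimension-free cost, even when the best-response map is not a contraction. The cost is polynomial for a fixed horizon. With discounting it is quasi-polynomial below a threshold set by the meeting probability, and exponential in a power of $1/\eps$ above it.

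These are complexity results. The constants and exponents are large, and we make no claim about practical performance. Several questions remain open. For control, we have not determined the exact exponent above the threshold or the behavior at $k\gamma=1$, and we have treated only pairwise interactions. For games below the threshold, we have not shown that the quasi-polynomial bound is optimal. Common noise is not covered.

\appendix
\section{Proofs of Technical Results}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Let $\bar\nu$ be the flow generated by playing $\mu$. For constants $M_t$, consider
\[
\mathcal K=\{\nu:\KL(\nu_t|\bar\nu_t)\le M_t\text{ for all }t<H\}.
\]
This is a closed convex subset of the separable space $\prod_tL^1(\bar\nu_t)$, and its densities are uniformly integrable. By the Dunford--Pettis theorem it is compact in the weak topology, and it is metrizable in that topology. If $\nu^j\to\nu$ in $\mathcal K$ and $g_j\to g$ boundedly and pointwise, then $\nu^j_t(g_j)\to\nu_t(g)$, by Egorov's theorem and uniform integrability.

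\emph{The game.} Every response has $\KL(\pi_t[\nu]|\mu)\le R/\tau$. By Lemma \ref{lem:forward}, the map $\nu\mapsto\Phi(\pi[\nu],\nu)$ therefore takes values in $\mathcal K$ for suitable $M_t$.

Let $\nu^j\to\nu$ in $\mathcal K$. Then $\rho_z(\nu_t^j,\nu_t)\to0$ for every $z$. Backward induction gives $Q_t[\nu^j]\to Q_t[\nu]$ pointwise, so the responses converge in total variation at every state. Forward induction and dominated convergence give $\Phi_t(\pi[\nu^j],\nu^j)\to\Phi_t(\pi[\nu],\nu)$ in total variation. The map is thus continuous, and the Schauder--Tychonoff theorem gives a fixed point.

\emph{Existence of an optimal control.} By disintegration, a flow $\lambda$ with state marginals $m'_t$ is generated by a policy exactly when $m_0'=m_0$ and
$m'_{t+1}=(1-\theta)\lambda_tP_0+\theta(\lambda_t\otimes\lambda_t)P_1$.
Regard $J$ as a function of such flows; its entropy term at time $t$ is $\tau\KL(\lambda_t|m_t'\otimes\mu)$.

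By Lemma \ref{lem:forward}, a minimizing sequence $\nu^j$ lies in some $\mathcal K$. Pass to a subsequence with limit $\nu$. The measures $\nu_t^j\otimes\nu_t^j$ have uniformly integrable densities and converge on rectangles, so they converge setwise to $\nu_t\otimes\nu_t$. Hence the constraints and the pairwise costs pass to the limit. Relative entropy is jointly lower semicontinuous, so $\nu$ is a minimizer.

\emph{The minimizer is a fixed point.} Let $m_t$ be the state marginals of $\nu$, and put $Q=Q[\nu]$, $V=V[\nu]$ and $\bar\pi=\pi[\nu]$. Define the quadratic functional
\[
F_t(\lambda_t)=(\lambda_t\otimes\lambda_t)(c+\gamma\theta P_1V_{t+1})+\gamma(1-\theta)\lambda_t(P_0V_{t+1}).
\]
By \eqref{eq:tilde}, its derivative at $\nu_t$ is $Q_t$. Using $\tau\log(\dd\bar\pi_t/\dd\mu)=V_t-Q_t$ and $V_H=0$, every generated flow $\lambda$ satisfies
\begin{equation}\label{eq:Jidentity}
J(\lambda)=m_0(V_0)+\sum_{t<H}\gamma^t\Big(F_t(\lambda_t)-\lambda_t(Q_t)+\tau\KL(\lambda_t|m_t'\otimes\bar\pi_t)\Big).
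\end{equation}
The term $F_t(\lambda_t)-\lambda_t(Q_t)$ differs from its value at $\nu_t$ by $O(\|\lambda_t-\nu_t\|_\TV^2)$.

For $\eta\in(0,1)$ put $w_t=(1-\eta)^{2^t}$. Define a generated flow recursively by
\[
\lambda_t=w_t\nu_t+(m_t'-w_tm_t)\otimes\bar\pi_t .
\]
The second term is a nonnegative measure. This is clear at $t=0$, and $\lambda_t\ge w_t\nu_t$ implies $m'_{t+1}\ge w_t^2m_{t+1}$. Moreover $\|\lambda_t-\nu_t\|_\TV\le1-w_t=O(\eta)$, and joint convexity gives
$\KL(\lambda_t|m_t'\otimes\bar\pi_t)\le w_t\KL(\nu_t|m_t\otimes\bar\pi_t)$. By \eqref{eq:Jidentity},
\[
0\le J(\lambda)-J(\nu)\le-\eta\tau\sum_{t<H}\gamma^t\KL(\nu_t|m_t\otimes\bar\pi_t)+O(\eta^2).
\]
Letting $\eta\to0$ gives $\nu_t=m_t\otimes\bar\pi_t$ for all $t$. So $\nu$ is generated by its own response.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $a_t=\|\nu_t^\pi-\nu_t^{\pi'}\|_\TV$, and let $\Delta_t$ be the $t$-th term of $\Delta(\pi,\pi')$. We have $\rho_z(\nu_t^\pi,\nu_t^{\pi'})\le2a_t$. Assumption \ref{ass} and Pinsker's inequality give $a_0=\Delta_0$ and $a_{t+1}\le(2+2K)a_t+\Delta_{t+1}$. This proves the first claim.

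In the game, the soft minimum is nonexpansive in the supremum norm and $\gamma\le1$. Hence $\|Q_t[\nu^\pi]-Q_t[\nu^{\pi'}]\|_\infty=O(HKR\max_ja_j)$. By Lemma \ref{lem:gibbs}, the two responses differ at each state by at most $\tau^{-1}$ times this amount in total variation. The $t$-th terms of the residuals therefore differ by at most $\Delta_t+a_t+O(\tau^{-1}HKR\max_ja_j)$.

In the control problem, the pairwise costs at time $t$ differ by at most $2a_t$. The function $x\log x$ is $(1+\log2L)$-Lipschitz on $[1/(2L),2L]$, so the entropy terms differ by $O(\tau(1+\log2L)(\Delta_t+a_t))$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:implement}]
(a) Use nested Monte Carlo as in \cite{KMN,MRZ}, with independent recursive calls:
\[
\hat Q_t(z)=\tilde c(z,\hat\nu_t)+\frac{\tilde\gamma}M\sum_{i=1}^M\hat V_{t+1}(S_i),\qquad
\hat V_t(s)=-\tau\log\frac1M\sum_{j=1}^Me^{-\hat Q_t(s,A_j)/\tau}.
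\]
Here $S_i\sim\tilde P(\cdot|z,\hat\nu_t)$ and $A_j\sim\mu$, and the recursion returns $0$ at the end of $\hat\nu$. All values lie in $[0,R]$, and the cost is $O(\ell M^{2H})$ for $M\ge2$.

Let $x_t$ and $y_t$ be the suprema of the mean absolute errors of $\hat Q_t$ and $\hat V_t$. The logarithm is $L$-Lipschitz on $[1/L,1]$ and $\tilde\gamma\le2$. Hence
\[
y_t\le L(x_t+\tau M^{-1/2}),\qquad x_t\le2(y_{t+1}+RM^{-1/2}).
\]
Both errors are at most $W^{O(1)}M^{-1/2}$, so $M=(W/\delta)^{O(1)}$ suffices.

(b) Propose $a\sim\mu$ and accept it with probability $e^{-\hat Q_t(s,a)/\tau}\ge1/L$, using (a) with accuracy $\delta'$. The mean acceptance probability of $a$ is $e^{-Q_t[\hat\nu](s,a)/\tau}$, up to a factor in $[1-L\delta'/\tau,1+L\delta'/\tau]$. After $\lceil L\log(L/\delta')\rceil$ rejections, output a fresh sample from $\mu$. This happens with probability at most $\delta'/L$, and $\mu\le L\pi_t[\hat\nu](\cdot|s)$. A choice $\delta'=\delta W^{-O(1)}$ gives the claim.

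(c) Put $\pi=\pi[\hat\nu]$. First suppose that we can draw exactly from $\nu^\pi$. Then $J(\pi)$ is the mean of
\[
\sum_{t<H}\gamma^t\big(c(z_t,y_t)+V_t[\hat\nu](s_t)-Q_t[\hat\nu](z_t)\big),
\]
where $z_t=(s_t,a_t)$ and $y_t$ are independent draws from $\nu_t^\pi$. Similarly, $\Res(\pi)$ is the mean of
\[
\frac12\sum_{t<H}\gamma^t\Big|\frac{\dd\pi_t}{\dd\mu}-\frac{\dd\pi_t[\nu^\pi]}{\dd\mu}\Big|(s_t,A_t),\qquad s_t\sim m_t^\pi,\quad A_t\sim\mu .
\]
In $\pi[\nu^\pi]$, replace $\nu^\pi$ by an empirical flow with $M_1$ independent draws per time. By Lemmas \ref{lem:gibbs} and \ref{lem:backward} with $p=2$, the resulting mean error is at most $W^{O(1)}M_1^{-1/2}$. Evaluate all values and densities by (a), and average $M_1$ copies. With $M_1=(W/\delta)^{O(1)}$, this gives an estimator with mean error at most $\delta/2$. It is bounded by $W^{O(1)}$ and uses $O(HM_1)$ draws from $\nu^\pi$.

It remains to produce these draws. Successively in $t$, let $\check\nu_t$ be the empirical measure of $M_2$ draws from $\lambda_t=\Phi_t(\pi,\check\nu)$, which involves only $\check\nu_0,\dots,\check\nu_{t-1}$. The numbers $b_t=\E\|\lambda_t-\nu_t^\pi\|_\TV$ satisfy
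\[
b_0=0,\qquad b_{t+1}\le2b_t+K(2b_t+M_2^{-1/2}),
\]
so $b_t\le(4K)^HM_2^{-1/2}$. Thus $O(HM_1)$ fresh draws from $\lambda$ can be coupled with independent draws from $\nu^\pi$, with failure probability $O(HM_1(4K)^HM_2^{-1/2})$. Finally, draw all actions by (b). Choose first $M_2$ and then the inverse accuracy in (b) to be large enough powers of $W/\delta$. The coupling failures then add at most $\delta/2$ to the mean error, and the total cost is $\ell(W/\delta)^{O(H)}$.
\end{proof}

\end{document}
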